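# A Littlestone Theory of Online-Within-Online Meta-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An online-within-online meta-learner meets $T$ tasks one after another and predicts the $n$ labels of each task one at a time. We determine what it can achieve when the tasks share an unknown member of an arbitrary family of hypothesis classes. One combinatorial quantity, defined by stacking Littlestone trees, gives the optimal mistake bound and the minimax regret up to universal constants, for all $n$ and $T$. A version with margins covers real-valued predictors, up to logarithmic factors. We then prove that if the classes have Littlestone dimension $k$, and deciding which datasets a class fits has Littlestone dimension $D$, the cost per prediction of not knowing the class is $\tilde O(\sqrt{kD/(nT)})$ for large $T$. Finally, we give two separations. For some families, two mistakes per task suffice asymptotically, although no method based on regret minimization over a meta-parameter can guarantee more than random guessing. For others, interleaving the tasks removes all benefit of transfer.

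## 1 Introduction

A learner that has solved many related tasks should make fewer errors on the next one. Meta-Learning models the relation by an unknown inductive bias common to all tasks. When tasks and data are sampled independently, Baxter [8] gave a general theory, in which the VC dimension is extended from one hypothesis class to a family of classes.

In the *Online-Within-Online* (OWO) setting, both the tasks and their datapoints arrive sequentially, with no statistical assumption. Here the literature provides a template [7, 14, 19]. An inner online algorithm depends on a meta-parameter, and an outer online algorithm tunes this parameter by minimizing regret on a meta-loss. Denevi, Stamos, Ciliberto and Pontil [14] make the template fully online for a broad class of convex regularizers. Under Lipschitz conditions, their average regret is $\tilde O(1/\sqrt n)+O(1/\sqrt T)$.

These are sufficient conditions, and they leave three questions open. Which families can be meta-learned online, and at what rate? Does the cost of finding the bias really decay only with the number of tasks? And does the template succeed whenever meta-learning is possible? We answer these questions for general families, without regard to computational cost. Earlier work is discussed in App. A.

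**Contributions.** First, we characterize the optimal mistake bound and regret of every family (Thm. 4 and Thm. 6). Second, we bound the characterizing quantity by the complexities of the inner and outer problems (Thm. 7). This leads to a comparison with the learner that knows the bias, with leading constant one and a remainder of order $1/\sqrt{nT}$ up to logarithms (Thm. 10). Third, we show that the template is incomplete (Thm. 11), and that OWO learning can be arbitrarily easier than online multi-task learning with interleaved tasks (Thm. 12).

**Paper organization.** Sec. 2 defines the problem and the dimensions, and Sec. 3 recalls facts about single tasks. Sec. 4 gives the method and its mistake bound, which Sec. 5 extends to arbitrary labels. Sec. 6 studies the cost of not knowing the class. Sec. 7 treats two examples and Sec. 8 concludes. The longer proofs are in the appendix.

## 2 Setting

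Let $\mathcal X$ be any set. A *class* $H$ is a non-empty set of hypotheses on $\mathcal X$, and a *family* $\mathbb H$ is a non-empty set of classes. The class plays the role of the meta-parameter. For instance, a regularizer $f$ from [14] assigns to each $\theta$ the class of linear predictors $w$ with $f(w,\theta)\le1$.

For $t=1,\dots,T$ and then $i=1,\dots,n$, the learner sees $x_{t,i}$, predicts $\hat y_{t,i}$, and sees $y_{t,i}$. It knows $\mathbb H$, $n$ and $T$. We write $Z_t=(x_{t,i},y_{t,i})_{i=1}^n$ and $N=nT$.

In the *realizable* problem, labels and predictions are in $\{0,1\}$. Hypotheses may also take a value $*$ that matches neither label [4]. A class *realizes* a finite sequence of labeled points if one of its hypotheses labels them all correctly. Let $M(n,T)$ be the smallest worst-case number of mistakes of a deterministic learner when one class $H\in\mathbb H$ realizes each of $Z_1,\dots,Z_T$. Let $M(T)=\sup_nM(n,T)$.

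For arbitrary labels we make the following assumption.

**Assumption 1** (Loss). *Hypotheses and predictions take values in $[0,1]$, and $\ell(\cdot,y)$ is convex and $1$-Lipschitz on $[0,1]$ for every label $y$.*

The meta-loss and the minimax regret are

$$\mathcal L_Z(H)=\inf_{h\in H}\sum_{(x,y)\in Z}\ell(h(x),y),\qquad \mathrm{Reg}(n,T)=\inf_{\text{learner}}\ \sup_{\text{data}}\Big\{\sum_{t,i}\ell(\hat y_{t,i},y_{t,i})-\inf_{H\in\mathbb H}\sum_t\mathcal L_{Z_t}(H)\Big\}.$$

In the *binary case*, hypotheses and labels are $\{0,1\}$-valued and $\ell(\hat y,y)=|\hat y-y|$.

A *tree of depth $s$* is a complete binary tree with $s$ levels of internal nodes. Each internal node carries an input, and its two outgoing edges carry the labels $0$ and $1$. A leaf thus determines a sequence of $s$ labeled points. The Littlestone dimension $\mathrm{Ldim}(H)$ is the supremum of the depths of trees all of whose leaves are realized by $H$. We set $\mathrm{Ldim}(\emptyset)=-1$.

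**Definition 1** (Stack dimension). *An $(s,q)$-stack is a tree of depth $sq$ in which the sequence of each leaf is cut into $q$ consecutive blocks of length $s$. A family shatters the stack if, for every leaf, some class of the family realizes each of its $q$ blocks. Let $d_s(\mathbb H)$ be the supremum of such $q$, with $d_s(\emptyset)=-1$, and let*

$$\Psi(T)=\inf_{s\ge1}\big\{(s-1)T+s\,d_s(\mathbb H)\big\}.$$

The blocks of one leaf share a class but may use different hypotheses. The next definition measures the two levels of the problem separately.

**Definition 2** (Inner and outer dimension). *The inner dimension of $\mathbb H$ is $\sup_{H\in\mathbb H}\mathrm{Ldim}(H)$. Let $\chi_H(Z)$ be $1$ if $H$ realizes $Z$ and $0$ otherwise. The outer dimension of $\mathbb H$ is the Littlestone dimension of $\{\chi_H:H\in\mathbb H\}$, a class whose inputs are finite datasets.*

In the binary case, $\chi_H(Z)$ records whether the meta-loss vanishes. The outer dimension is at most $\log_2|\mathbb H|$.

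Two families, each with an integer parameter $K\ge1$, will be analyzed in Sec. 7.

**Example 1** (Monotone contexts). *Let $\mathcal X=\mathbb N\times\{1,\dots,K\}$. For a context $z\in\mathbb N$ and $y\in\{0,1\}^K$, let $h_{z,y}(z,i)=y_i$, and let $h_{z,y}$ vanish at all other contexts. Order $\{0,1\}^K$ lexicographically. Each non-decreasing $c:\mathbb N\to\{0,1\}^K$ defines the class $H_c=\{h_{z,c(z)}:z\in\mathbb N\}$.*

**Example 2** (Layers). *Let $B$ range over binary matrices with $K$ rows, columns indexed by $\mathbb N$, and finitely many ones. Write $B_{<j}$ for the first $j-1$ rows. An input is a triple $(j,P,u)$, with a level $j\le K$, such a matrix $P$ with $j-1$ rows, and a column $u$. Let $h_{B,u}(j,B_{<j},u)=B_{j,u}$, and let $h_{B,u}$ vanish elsewhere. Each $B$ defines the class $H_B=\{h_{B,u}:u\in\mathbb N\}$.*

In both examples the hypotheses of a class have disjoint supports, so the inner dimension is one.

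## 3 Preliminaries: Littlestone classes

Let $G$ be a class with $\mathrm{Ldim}(G)\le k$, and let $G_S$ be the set of its hypotheses that agree with the examples in $S$. The *Standard Optimal Algorithm* (SOA) keeps the list $S$ of examples on which it has erred. At $x$ it predicts a label $y$ maximizing $\mathrm{Ldim}(G_{S,(x,y)})$, with a fixed rule for ties. Write $\binom s{\le k}=\sum_{j\le k}\binom sj$.

**Lemma 1** (see [21, 9]).

1. *For every $x$, one of $G_{(x,0)}$ and $G_{(x,1)}$ has smaller dimension than $G$.*
2. *Once the SOA has made $k+1$ mistakes, $G$ does not realize $S$.*
3. *The class $G$ realizes at most $\binom s{\le k}$ leaves of any tree of depth $s$.*

**Proof.** If the first point failed, joining two trees under the root $x$ would exceed $\mathrm{Ldim}(G)$. Hence each mistake lowers $\mathrm{Ldim}(G_S)$ until $G_S$ is empty, which is the second point. For the third, a leaf is determined by the rounds at which the SOA errs on it, and a realized leaf has at most $k$ such rounds. ∎

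## 4 Method

Fix $s$ with $d_s(\mathbb H)<\infty$. Our meta-parameter is a non-empty subfamily $\mathbb V\subseteq\mathbb H$. Let $\mathbb V_Z$ consist of the classes in $\mathbb V$ that realize $Z$, and call $Z$ *uninformative* if $d_s(\mathbb V_Z)=d_s(\mathbb V)$.

Each uninformative sequence defines a hypothesis, equal to $*$ outside its inputs. Let $G(\mathbb V)$ be the class of these hypotheses. Removing examples from an uninformative sequence leaves it uninformative. Hence $G(\mathbb V)$ realizes exactly the uninformative sequences.

**Proposition 2** (The inner class). *We have $\mathrm{Ldim}(G(\mathbb V))\le s-1$.*

**Proof.** Otherwise there is a tree of depth $s$ whose leaves are all uninformative. Let $q=d_s(\mathbb V)$. Below each leaf $Z$, attach an $(s,q)$-stack shattered by $\mathbb V_Z$. The result is an $(s,q+1)$-stack shattered by $\mathbb V$, a contradiction. ∎

---

**Algorithm 1** Within-task algorithm

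- **Input** $s$, $\mathbb V$. **Initialize** $S=()$.
- **While** the task has points left and $|S|<s$: predict with the SOA of $G(\mathbb V)$, and append the example to $S$ if the prediction is wrong.
- **Return** $S$.

**Algorithm 2** Meta-algorithm

- **Input** $s$. **Initialize** $\mathbb V=\mathbb H$.
- **For** each task, **while** it has points left: run Alg. 1, and if it returns $S$ with $|S|=s$, replace $\mathbb V$ by $\mathbb V_S$.

---

All lower bounds in terms of $\Psi$ will use the following lemma.

**Lemma 3** (A large stack). *For all $n$ and $T$, the family $\mathbb H$ shatters an $(s,q)$-stack with $s\le n$, $q\le T$ and $sq\ge\min\{N,\Psi(T)/3\}$, where either $q=T$ or $s=1$.*

**Proof.** The sequence $d_s=d_s(\mathbb H)$ is non-increasing, because a block can be shortened by following the label $0$ through its last levels and omitting them. If $d_n\ge T$, take $(s,q)=(n,T)$. If $d_1<T$, take $(1,d_1)$ and use $\Psi(T)\le d_1$. Otherwise some $s<n$ satisfies $d_s\ge T>d_{s+1}$. Then $\Psi(T)\le sT+(s+1)T\le3sT$, and we take $(s,T)$. ∎

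**Theorem 4** (Optimal mistake bound). *On $T$ realizable tasks of any lengths, Alg. 2 makes at most $(s-1)T+s\,d_s(\mathbb H)$ mistakes. For every family and all $n,T$,*

$$\min\{N,\Psi(T)/3\}\le M(n,T)\le\min\{N,\Psi(T)\}.$$

*Randomized learners make at least half of the lower bound in expectation.*

**Proof.** The true class never leaves $\mathbb V$. If Alg. 1 returns $S$ with $|S|=s$, then by Prop. 2 and Lemma 1 the class $G(\mathbb V)$ does not realize $S$. The update therefore lowers $d_s(\mathbb V)$, which can happen at most $d_s(\mathbb H)$ times. Every other call ends a task and makes at most $s-1$ mistakes.

For the lower bound, descend the stack of Lemma 3 with one block per task, and always reveal the label opposite to the prediction. Repeat examples and tasks to fill the remaining rounds. Against a randomized learner, use a uniformly random leaf. ∎

The state of the method is described by at most $s(d_s(\mathbb H)+1)$ examples, whatever $n$ and $T$ are.

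**Corollary 5** (Long-run cost of a task). *Let $\kappa=\sup\{s:d_s(\mathbb H)=\infty\}$, with $\sup\emptyset=0$. If $\kappa=\infty$, then $M(T)=\infty$. Otherwise*

$$\kappa T\le M(T)\le\kappa T+(\kappa+1)\,d_{\kappa+1}(\mathbb H).$$

*In particular, if the inner dimension is $k<\infty$, then $M(T)=kT+o(T)$ if and only if $d_{k+1}(\mathbb H)<\infty$. In that case $M(T)=kT+O(1)$.*

**Proof.** A shattered $(s,T)$-stack forces $sT$ mistakes, and Thm. 4 gives the upper bound. Stacking copies of a tree shattered by one class shows that $\kappa\ge k$. ∎

## 5 Adaptation to arbitrary labels

Let Asm. 1 hold and let $\alpha>0$. To a hypothesis $h$ we associate a hypothesis on $\mathcal X\times\mathbb R$. Its value at $(x,\tau)$ is $1$ if $h(x)\ge\tau+\alpha$, is $0$ if $h(x)\le\tau-\alpha$, and is $*$ otherwise. This turns $\mathbb H$ into a family $\mathbb H^\alpha$, whose function $\Psi$ we denote by $\Psi_\alpha$. Note that $\Psi_\alpha$ is non-increasing in $\alpha$.

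**Theorem 6** (Minimax regret). *Let Asm. 1 hold and set $m_j=\min\{N,\max\{1,\Psi_{2^{-j}}(T)\}\}$. Then*

$$\mathrm{Reg}(n,T)\le32\sum_{j\ge1}2^{-j}\sqrt{jNm_j}.\tag{1}$$

*For the absolute loss with labels in $\{0,1\}$,*

$$\mathrm{Reg}(n,T)\ge\sup_{\alpha>0}\frac\alpha4\sqrt{N\min\{N,\Psi_\alpha(T)\}}.\tag{2}$$

*In the binary case,*

$$\tfrac18\sqrt{N\min\{N,\Psi(T)\}}\le\mathrm{Reg}(n,T)\le44\sqrt{N\min\{N,\Psi(T)\}}.\tag{3}$$

The proof is in App. B. Splitting the sum at $j=\log_2N$ shows that (1) and (2) agree up to a factor $O(\log^{3/2}N)$ and an additive $O(\sqrt N)$. By (3), every binary family satisfies

$$\frac{\mathrm{Reg}(n,T)}{nT}\asymp\min\Big\{1,\ \inf_{s\ge1}\Big(\sqrt{\frac{s-1}n}+\sqrt{\frac{s\,d_s(\mathbb H)}{nT}}\Big)\Big\}.$$

Thus the optimal rate always splits into a within-task term and a meta-level term, and the second decays with the total number of datapoints.

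## 6 The cost of not knowing the class

We now bound the stack dimension by the two quantities in Def. 2. In this section, $k\ge1$ and $D\ge1$ are integer upper bounds on the inner and outer dimensions.

**Theorem 7** (Inner and outer dimension control stacks). *Let $s>k$ and $\beta=2^{-s}\binom s{\le k}$. Then*

$$d_s(\mathbb H)\le\frac{4(s+1)D}{\log_2(1/\beta)}.$$

*It is enough that $D$ bounds the outer dimension restricted to datasets of length $s$.*

**Proof.** Let $\epsilon=2^{-2s-2}$. Since $\beta\le1-2^{-s}$,

$$(1-\epsilon)(1-2^s\epsilon)\ge1-2^{-s-1}\ge\sqrt\beta.\tag{4}$$

Let $A$ be a set of leaves of an $(s,q)$-stack. Suppose that each $a\in A$ is assigned a class $H_a\in\mathbb H$ realizing all its blocks, and that these classes have restricted outer dimension at most $r\ge0$. We prove by induction on $q+r$ that

$$|A|\le2^{sq}\,\epsilon^{-r}\beta^{q/2}.\tag{5}$$

This is clear if $q=0$ or $A=\emptyset$. Otherwise, let $Z_u$, $u\in\{0,1\}^s$, be the possible first blocks, and let $A^u=\{a\in A:H_a\text{ realizes }Z_u\}$.

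Suppose first that $\epsilon|A|\le|A^u|\le(1-\epsilon)|A|$ for some $u$. Then $r\ge1$. By the first point of Lemma 1, the classes of either $A^u$ or $A\setminus A^u$ have restricted outer dimension at most $r-1$. That set has at least $\epsilon|A|$ elements, so the induction hypothesis gives (5).

Otherwise every $u$ is *light*, meaning $|A^u|<\epsilon|A|$, or *heavy*, meaning $|A^u|>(1-\epsilon)|A|$. The third point of Lemma 1 gives $\sum_u|A^u|\le\beta2^s|A|$. So there are at most $\beta2^s/(1-\epsilon)$ heavy $u$. The leaves of $A$ below $u$ belong to $A^u$, and they are leaves of an $(s,q-1)$-stack. Using the first fact for light $u$ and the induction hypothesis for heavy $u$,

$$|A|\le2^s\epsilon|A|+\frac{\beta2^s}{1-\epsilon}\,2^{s(q-1)}\epsilon^{-r}\beta^{(q-1)/2}.$$

Together with (4), this proves (5).

For a shattered stack, take $A$ to be all leaves and $r=D$. Then $\beta^{-q/2}\le2^{(2s+2)D}$. ∎

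**Corollary 8** (Three regimes). *We have*

$$M(T)\le\Psi(T)\le\min\big\{10k(T+9D),\ \ 2kT+48k^2D,\ \ kT+48k^22^kD\big\}.$$

**Proof.** Take $s=10k$, $s=2k+1$ and $s=k+1$. Then $\log_2(1/\beta)$ is at least $5k$, $1$ and $2^{-k-1}$, respectively. The first estimate uses $\binom{10k}{\le k}\le(10e)^k$. ∎

A deterministic learner therefore approaches twice the optimal cost $k$ after polynomially many tasks. Any factor below two can require exponentially many.

**Proposition 9** (The factor two is a threshold). *Let $0<\delta<1$, $s=\lfloor(2-\delta)k\rfloor$ and $q=\lfloor e^{\delta^2k/4}/2\rfloor\ge1$. Some family with inner dimension at most $k$ and outer dimension $O(k)$ has $d_s\ge q$.*

**Proof.** Let $\mathcal X$ consist of $q$ groups of $s$ points. Draw $sq+1$ independent uniform centers in $\{0,1\}^{\mathcal X}$, and take as classes the Hamming balls of radius $k$ around them. Each has Littlestone dimension at most $k$, and $\log_2(sq+1)=O(k)$.

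Fix a labeling of $\mathcal X$. By Hoeffding's inequality, a random center differs from it in more than $k$ points of a given group with probability at most $e^{-\delta^2k/4}$. So each ball realizes all $q$ groups with probability at least $1/2$. A union bound over the $2^{sq}$ labelings gives a choice of centers that shatters the stack whose blocks are the groups. ∎

For regret, we can match the learner that knows the class with leading constant one. Let $\mathrm{Reg}_H(n)$ be the minimax regret on one task for the class $H$, and let $R(n)=\sup_{H\in\mathbb H}\mathrm{Reg}_H(n)$.

**Theorem 10** (Sharp oracle inequality). *In the binary case, there is a universal constant $C$ such that*

$$0\le\frac{\mathrm{Reg}(n,T)}{nT}-\frac{R(n)}n\le C\left(\sqrt{\frac{kD}{nT}}\,\ln(3N)+\frac{(kD\ln(3N))^{3/2}}{\sqrt n\,T}\right).$$

The proof is in App. C. The order $1/\sqrt{nT}$ cannot be improved: for two distinct singleton classes, $R(n)=0$ and (3) applies.

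For a finite family, this order also follows from exponential weights over the inner algorithms, an argument that works for interleaved tasks too. Thm. 12 will show that no such argument can work when $\log|\mathbb H|$ is replaced by the outer dimension.

## 7 Examples

**Monotone contexts.** We first formalize the template. A *regret-based scheme* has three components:

- a set $\Theta$, with a possibly randomized inner algorithm $\mathcal A_\theta$ for each $\theta\in\Theta$;
- real-valued meta-losses $U_Z(\theta)$ that are at least the expected number of mistakes of $\mathcal A_\theta$ on $Z$;
- a possibly randomized meta-algorithm that chooses $\theta_t$ from $Z_1,\dots,Z_{t-1}$ and satisfies, on every sequence of tasks,

$$\mathbb E\sum_{t=1}^TU_{Z_t}(\theta_t)\le\inf_{\theta\in\Theta}\sum_{t=1}^TU_{Z_t}(\theta)+r(T),\qquad r(T)=o(T).\tag{6}$$

The right-hand side of (6) is the scheme's mistake guarantee. No convexity is required, and $\Theta$ need not be related to $\mathbb H$. The guarantees in [7, 14, 19] take this form when their meta-regret is uniformly sublinear.

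**Theorem 11** (The template is incomplete). *The family of Ex. 1 has $M(T)\le2T+K4^K$. However, for every regret-based scheme for tasks of length $K$ and every $\gamma<K/2$, there are arbitrarily long realizable sequences with*

$$\inf_{\theta\in\Theta}\frac1T\sum_{t=1}^TU_{Z_t}(\theta)>\gamma.$$

The proof is in App. D. Random guessing makes $K/2$ mistakes per task. So, on this family, any collection of inner algorithms that can be tracked with vanishing regret gives a vacuous guarantee. Alg. 2 avoids the obstruction because it does not have to compete with its own inner algorithms.

**Layers.** In online multi-task learning [1, 12], the adversary may name any of the $T$ tasks in each round. Let $M^{\rm int}(T)$ be the optimal deterministic mistake bound in this protocol, when one class realizes every task.

**Theorem 12** (Interleaving can remove all transfer). *The family of Ex. 2 satisfies*

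$$M(1)=K,\qquad M(T)\le2T+K,\qquad M^{\rm int}(T)=KT.$$

*Its classes can be enlarged to give a family with inner dimension at most $2+\log_2K$ and outer dimension at most $K$, for which $M^{\rm int}(T)\ge KT$ still holds.*

**Proof.** Each hypothesis has at most one positive input per level. Predicting $0$ on new inputs and remembering labels therefore costs at most $K$ mistakes per task.

An interleaving adversary builds $B$ row by row. For $j=1,\dots,K$ and then $t=1,\dots,T$, it presents $(j,B_{<j},t)$ to task $t$ and sets $B_{j,t}$ opposite to the prediction. All other entries are $0$. This proves $M^{\rm int}(T)=KT$ and $M(1)=K$.

For sequential tasks, the learner stores the longest matrix $P$ seen in a positive example. This matrix is a prefix of $B$, with $r$ rows say. The learner predicts $1$ only when it can deduce that the label is $1$. The first mistake of a task reveals its column, after which all positive inputs at levels $j\le r$ can be deduced.

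A later mistake at a level $j\ge r+2$ increases $r$, which happens fewer than $K$ times overall. A later mistake at level $r+1$ happens at most once per task. Indeed, whenever $r$ increases, the positive input at the new level $r+1$ has just been seen. Hence $M(T)\le2T+K$.

Finally, enlarge $H_B$ to contain every $h_{B',u}$ such that, for some $j\le K$, we have $B'_{<j}=B_{<j}$ and the rows of $B'$ after row $j$ vanish. There are at most $2K$ distinct hypotheses per column, and one mistake reveals the column. So the inner dimension is at most $1+\log_2(2K)$.

Every enlarged class realizes all datasets without positive examples. Consider any other dataset that is realized by some class, and let $(j,P,u)$ be its deepest positive input. The enlarged $H_B$ realizes it if and only if $P$ is a prefix of $B$. Predicting $1$ only for known prefixes makes fewer than $K$ mistakes on such queries, which bounds the outer dimension. ∎

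In particular, for large $K$ and $T$, Cor. 8 fails for interleaved tasks.

## 8 Conclusion

The stack dimension determines the optimal performance of OWO meta-learning for arbitrary families. When the inner and outer problems are both online learnable, the cost of finding the bias decays with the total number of datapoints. Meta-learning can also be possible when no regret-based scheme certifies it, and it can depend entirely on tasks being finished before new ones begin. Our learners are not computationally efficient, and Thm. 10 is proved only in the binary case. Efficient methods that go beyond (6), and a real-valued version of Thm. 10, remain open.

## References

[1] J. Abernethy, P. Bartlett, A. Rakhlin. Multitask learning with expert advice. COLT, 2007.

[2] M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro, J. Ullman. Metalearning with very few samples per task. COLT, 2024.

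[3] N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor, E. Yogev. Adversarial laws of large numbers and optimal regret in online classification. STOC, 2021.

[4] N. Alon, S. Hanneke, R. Holzman, S. Moran. A theory of PAC learnability of partial concept classes. FOCS, 2021.

[5] N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. STOC, 2019.

[6] Y. Alon, S. Hanneke, S. Moran, U. Shalit. On the ERM principle in meta-learning. Preprint, 2024.

[7] P. Alquier, T. T. Mai, M. Pontil. Regret bounds for lifelong learning. AISTATS, 2017.

[8] J. Baxter. A model of inductive bias learning. JAIR, 2000.

[9] S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. COLT, 2009.

[10] A. Block, Y. Dagan, A. Rakhlin. Majorizing measures, sequential complexities, and online learning. COLT, 2021.

[11] O. Bousquet, S. Hanneke, S. Moran, R. van Handel, A. Yehudayoff. A theory of universal learning. STOC, 2021.

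[12] G. Cavallanti, N. Cesa-Bianchi, C. Gentile. Linear algorithms for online multitask classification. JMLR, 2010.

[13] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[14] G. Denevi, D. Stamos, C. Ciliberto, M. Pontil. Online-within-online meta-learning. NeurIPS, 2019.

[15] P. Gaillard, S. Gerchinovitz. A chaining algorithm for online nonparametric regression. COLT, 2015.

[16] S. Hanneke, S. Moran, H. Schefler, I. Tsubari. Private list learnability vs. online list learnability. COLT, 2025.

[17] S. Hanneke, A. Shaeiri. A theory of adversary-directed online learning. arXiv:2612.00319, 2026.

[18] M. Herbster, S. Pasteris, L. Tse. Online multitask learning with long-term memory. NeurIPS, 2020.

[19] M. Khodak, M.-F. Balcan, A. Talwalkar. Adaptive gradient-based meta-learning methods. NeurIPS, 2019.

[20] H. Li, J. Xu, Z. Xie. Meta-LinEXP3: Online-within-online learning for adversarial linear contextual bandits. arXiv:2609.09907, 2026.

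[21] N. Littlestone. Learning quickly when irrelevant attributes abound. Machine Learning, 1988.

[22] M. Malliaris, S. Shelah. Regularity lemmas for stable graphs. Transactions of the AMS, 2014.

[23] A. Rakhlin, K. Sridharan, A. Tewari. Online learning via sequential complexities. JMLR, 2015.

# Appendix

App. A places the results in the literature. Apps. B, C and D prove Thms. 6, 10 and 11.

## A Previous work

Alquier, Mai and Pontil [7] study the OWO protocol with exponential weights over representations. For a finite set of representations their meta-level term has order $\sqrt{\log|\mathbb H|/T}$. The methods of [14, 19] are efficient and rely on convex parametrizations, and [20] is a recent extension to bandit feedback. Interleaved tasks are studied for particular comparator classes in [1, 12, 18]. We know of no earlier combinatorial characterization of the OWO problem for arbitrary families.

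In the statistical setting, Baxter's dimension [8] shatters a fixed array with one row of inputs per task. The stack dimension is an adaptive counterpart. The functions $\chi_H$ are the realizability predicates of Aliakbarpour et al. [2], who use their VC dimension with independently sampled tasks. See also [6]. Littlestone-type dimensions have been found for other single-task protocols, for instance in [17].

Several proof ideas have earlier sources.

- Prop. 2 extends Littlestone's argument [21]. Defining an auxiliary class through the value of a game resembles the pattern avoidance in [11].
- The proof of Thm. 6 adapts the single-task theory. It uses the repetition lower bound of [9, 23], the fractional covers of [3, 10], and algorithmic chaining as in [15].
- The first case in the proof of Thm. 7 is the splitting step for $\epsilon$-good sets in [22]. The factor two in Prop. 9 is familiar from deterministic prediction with expert advice [13].
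- App. C uses the classical value of the absolute-loss game [13] and sequential symmetrization [23].
- Monotone functions are used in [16] to separate online from private list learning, with Ramsey arguments that go back to [5]. They suggested Ex. 1.

## B Proof of Thm. 6

### B.1 Lower bound

Apply Lemma 3 to $\mathbb H^\alpha$ and let $m=sq\ge\min\{N,\Psi_\alpha(T)\}/3$. Draw all labels independently and uniformly, and write $\sigma=2y-1$. The excess loss in a round is $\sigma(h(x)-\hat y)$, and $\mathbb E\,\sigma\hat y=0$. The regret is thus non-negative, and we may assume $m\ge1$.

At a node $(x,\tau)$ of the stack, present $x$ in $r$ consecutive rounds. Follow the edge $1$ if the sum of these $r$ signs is non-negative, and the edge $0$ otherwise. If $q=T$, give each block one task and let $r=\lfloor n/s\rfloor$. Otherwise $s=1$, and we give each block $\lfloor T/q\rfloor$ tasks and let $r=n\lfloor T/q\rfloor$. In both cases $r\ge N/(2m)$. Unused rounds receive a fixed input.

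Choose the comparator as a function of the leaf reached, using the hypotheses that realize its blocks. Unused rounds then contribute zero in expectation. Each $\tau$ is determined before its signs are drawn. So each node contributes

$$\mathbb E\big[(h(x)-\tau)\textstyle\sum\sigma\big]\ge\alpha\,\mathbb E\big|\sum\sigma\big|\ge\alpha\sqrt{r/2},$$

by Khintchine's inequality. The total is at least $\alpha\sqrt{Nm}/2$, which proves (2).

### B.2 Experts at one scale

Number the rounds $i=1,\dots,N$. Fix $j\ge1$, and let $\alpha=2^{-j}$, $m=m_j$ and $\Gamma=\{0,\alpha,\dots,1\}$. The *base learner* is Alg. 2 for $\mathbb H^\alpha$ with the best $s$, extended arbitrarily to non-realizable data. If $\Psi_\alpha(T)\ge N$, any learner will do. In either case it makes at most $m$ mistakes on $T$ realizable tasks with at most $N$ examples in total.

An expert is a string $\omega\in(\Gamma\cup\{\bot\})^N$. It runs its own copy of the base learner, which is told when tasks end. In round $i$, let $\tau_i$ be the smallest $\tau\in\Gamma$ such that this copy predicts $0$ at $(x_i,\tau)$, or $\tau_i=1$ if there is none.

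- If $\omega_i=\bot$, the expert outputs $e_i=\tau_i$ and gives its copy no example.
- Otherwise it outputs $e_i=\omega_i$. It gives its copy the example $((x_i,\tau_i),1)$ if $\omega_i\ge\tau_i$, and $((x_i,\tau_i-\alpha),0)$ if not.

Under the prior $\pi_j$, the symbols are independent. Each equals $\bot$ with probability $1-m/(2N)$ and is otherwise uniform on $\Gamma$.

**Lemma 13.** *Fix the inputs, a class $H$, and a hypothesis of $H$ for each task. Let $h_i$ be the resulting prediction in round $i$. There is a distribution $Q_j$ on experts with*

$$\mathrm{KL}(Q_j\|\pi_j)\le5jm_j,\qquad\mathbb E_{Q_j}\sum_i(e_i-h_i)^2\le5N4^{-j}.$$

**Proof.** Generate $\omega$ sequentially. Call round $i$ *far* if $h_i\ge\tau_i+\alpha$ or $h_i\le\tau_i-2\alpha$. In a far round, with probability $\rho=\min\{1,m4^j/N\}$, let $\omega_i$ be $h_i$ rounded down to $\Gamma$. In all other cases let $\omega_i=\bot$.

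Every example given to the base learner is correctly labeled, and the learner errs on it by the definition of $\tau_i$. So at most $m$ symbols differ from $\bot$, and the expected number of far rounds is at most $m/\rho$. The expected number of far rounds with $\omega_i=\bot$ is at most $(1-\rho)m/\rho\le N4^{-j}$. These rounds have error at most $1$, and all others have error at most $2\alpha$. This proves the second bound.

In the likelihood ratio $Q_j/\pi_j$, the symbols $\bot$ contribute at most $(1-m/(2N))^{-N}\le e^m$. Every other symbol contributes at most $2\cdot4^j(2^j+1)\le2^{3j+2}$. Hence the divergence is at most $m(1+(3j+2)\ln2)\le5jm$. ∎

### B.3 Combining the scales

Let $\Pi$ be the projection onto $[0,1]$. Extend the loss to $\mathbb R$ by $\tilde\ell(p,y)=\ell(\Pi p,y)+|p-\Pi p|$, which is convex and $1$-Lipschitz in $p$.

Write $e^j_i$ for the output of an expert at scale $j$, with a single expert $e^0_i=0$ at scale $0$. Level $j$ aggregates pairs of experts from scales $j$ and $j-1$, under the product prior. A pair outputs $\delta_i^j=e^j_i-e^{j-1}_i$. By Lemma 13 and $m_{j-1}\le m_j$, the distribution $Q=Q_j\otimes Q_{j-1}$ has divergence at most $10jm_j$ from the prior, and $\mathbb E_Q\sum_i(\delta_i^j)^2\le50N4^{-j}$.

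Fix $J$. In round $i$, each level $j\le J$ proposes a number $p_i^j$, defined below. The learner predicts $\Pi p_i$, where $p_i=\sum_jp_i^j$. It then takes a subgradient $g_i\in[-1,1]$ of $\tilde\ell(\cdot,y_i)$ at $p_i$.

Level $j$ has a step size $\eta$. After round $i$ it multiplies the weight of each pair by $\exp(-\eta g_i\delta_i^j-\eta^2(\delta_i^j)^2/2)$. Let $A_\pm$ be the average of $\exp(\pm\eta\delta_i^j-\eta^2(\delta_i^j)^2/2)$ under the normalized weights before this update, and set

$$p_i^j=\frac1{2\eta}\ln\frac{A_+}{A_-}.$$

Since $\cosh u\le e^{u^2/2}$, we have $A_++A_-\le2$, and so $A_+A_-\le1$. The change in the logarithm of the total weight is convex in $g_i$. It is therefore at most

$$\tfrac{1+g_i}2\ln A_-+\tfrac{1-g_i}2\ln A_+\le-\eta g_ip_i^j.$$

Summing over $i$ and using $\ln\mathbb E_\pi e^F\ge\mathbb E_QF-\mathrm{KL}(Q\|\pi)$ gives

$$\sum_ig_i\big(p_i^j-\mathbb E_Q\delta_i^j\big)\le\frac{10jm_j}\eta+25\eta N4^{-j}\le32\cdot2^{-j}\sqrt{jNm_j},$$

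for the minimizing $\eta$, which does not depend on the data.

The regret against the comparator is at most $\sum_ig_i(p_i-h_i)$. The expected increments telescope over $j$, leaving $\sum_ig_i(\mathbb E_{Q_J}e_i^J-h_i)\le\sqrt5\,N2^{-J}$. Since $J$ is arbitrary, (1) follows.

In the binary case, $\Psi_\alpha=\Psi$ for $0<\alpha\le1/2$. Indeed, the threshold $1/2$ turns a stack shattered by $\mathbb H$ into one shattered by $\mathbb H^\alpha$. Conversely, every threshold in a stack shattered by $\mathbb H^\alpha$ lies in $(0,1)$, so the edge labels are the values of the hypotheses. If $\Psi(T)\ge1$, then (3) follows from (1), from $\sum_j2^{-j}\sqrt j<1.36$, and from (2) with $\alpha=1/2$. If $\Psi(T)=0$, all hypotheses coincide and the regret is zero. ∎

## C Proof of Thm. 10

### C.1 Reduction to random labels

Let $V$ be the value of the game after a given history, counting the learner's future loss minus the comparator's total loss. By backward induction, changing one past label changes $V$ by at most $1$. Let $V_0$ and $V_1$ be the values after appending $(x,0)$ and $(x,1)$. Then

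$$V=\sup_x\min_{p\in[0,1]}\max\{p+V_0,\ 1-p+V_1\}=\sup_x\frac{1+V_0+V_1}2.\tag{7}$$

Put $\phi_H(Z)=n/2-\mathcal L_Z(H)$. Unrolling (7) gives

$$\mathrm{Reg}(n,T)=\sup\ \mathbb E\sup_{H\in\mathbb H}\sum_{t=1}^T\phi_H(Z_t).\tag{8}$$

Here the labels are independent and uniform, and the first supremum is over rules that choose each input from the earlier labels. Fixing $H$ and repeating a single-task rule gives $\mathrm{Reg}(n,T)\ge TR(n)$.

For the upper bound, fix a rule. The probability space is then finite. Write $\mathbb E_t$ for expectation given $Z_1,\dots,Z_{t-1}$.

Apply (7) to one task and one class $H$. It shows that $i/2+V$, evaluated after $i$ points, is a supermartingale from $\mathrm{Reg}_H(n)$ to $\phi_H(Z_t)$. Its martingale part has increments bounded by $1/2$. With $a=\sqrt{n\ln(3N)}$, Azuma's inequality gives

$$\phi_H(Z_t)\le\mathrm{Reg}_H(n)+X,\qquad\mathbb E_tX=0,\qquad\mathbb E_t(|X|-a)_+\le\frac n2\cdot2e^{-2a^2/n}\le\frac1T.\tag{9}$$

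### C.2 A deviation bound over the family

**Lemma 14.** *Let $\Lambda=2kD\ln(3N)$. Let $g_H(Z)=\psi(\phi_H(Z))$ for a function $\psi$ with values in $[0,b]$. For $0<\eta\le1$,*

$$\mathbb E\sup_{H\in\mathbb H}\sum_t\big[g_H(Z_t)-(1+\eta)\,\mathbb E_tg_H(Z_t)\big]\le\frac{9b\Lambda}{4\eta}.$$

**Proof.** Assume $b>0$. At step $t$, draw two independent tasks from the conditional law of $Z_t$. A fair coin decides which is $Z_t$ and which is a copy $Z'_t$. By Jensen's inequality it suffices to bound

$$\mathbb E\sup_H\sum_t\big[g_H(Z_t)-(1+\eta)g_H(Z'_t)\big].$$

The value $g_H(Z)$ is determined by the labelings that $H$ realizes on the inputs of $Z$. These can be listed by querying $\chi_H$ on both extensions of each realized prefix. By Lemma 1 there are at most $(i+1)^k$ realized prefixes of length $i$. So one task needs at most $2n^{k+1}$ queries. Processing the $2T$ tasks in the order in which they were drawn needs at most $P=4Tn^{k+1}$.

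For each $I\subseteq\{1,\dots,P\}$ with $|I|\le D$, define a *simulator*. It runs this search, answering queries by the SOA of $\{\chi_H\}$, except that at positions in $I$ it flips the answer and updates the SOA. It outputs $0$ whenever it exceeds $P$ queries or finds no labeling. There are at most $(P+1)^D\le e^\Lambda$ simulators. For every $H$ and every outcome, the simulator indexed by the SOA's actual mistakes computes all the values of $g_H$ correctly.

A simulator assigns values $v,v'\in[0,b]$ to the $t$-th pair without seeing the $t$-th coin. Given these values, its increment is

$$-\eta(v+v')/2\ \pm\ (1+\eta/2)(v-v'),$$

with a uniform sign. The square of the last term is at most $\frac94b(v+v')$. For $\lambda=4\eta/(9b)$, the conditional expectation of $\exp(\lambda\cdot\text{increment})$ is therefore at most $1$. Hence the expected maximum of the sums over all simulators is at most $\Lambda/\lambda$. ∎

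### C.3 Completion of the proof

Let $R=R(n)\ge0$, let $W$ be the union of all classes, and let $b=\mathrm{Reg}_W(n)=\mathrm{Reg}(n,1)$. By (3) and Cor. 8, $b\le440\sqrt{nkD}$. Define

$$g_H=\min\{2a,(\phi_H-R+a)_+\},\qquad g'_H=\min\{b,(\phi_H-R-a)_+\}.$$

Since $\phi_H\le\phi_W$,

$$\phi_H\le R-a+g_H+g'_H+(\phi_W-b-a)_+.$$

By (9), the conditional expectations of the last three terms are at most $a+1/T$, $1/T$ and $1/T$. Apply Lemma 14 to $g_H$ with $\eta=\min\{1,\sqrt{\Lambda/T}\}$, and to $g'_H$ with $\eta=1$. By (8),

$$\mathrm{Reg}(n,T)\le TR+6a\big(\sqrt{T\Lambda}+\Lambda\big)+3b\Lambda+5.$$

Both $a$ and $b$ are $O(\sqrt{n\Lambda})$. Dividing by $nT$ proves the theorem. ∎

## D Proof of Thm. 11

### D.1 Two mistakes per task

The learner will mark some tasks as *exceptional*. Let $c^-$ and $c^+$ be the pointwise minimum and maximum of the non-decreasing functions consistent with the earlier exceptional tasks. Both are non-decreasing.

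Within a task, the learner answers repeated inputs from memory. On new inputs it predicts $0$ until its first mistake, which reveals the context $z$. It then follows $h_{z,c^-(z)}$ until a second mistake and $h_{z,c^+(z)}$ until a third. After a third mistake it marks the task as exceptional and returns to predicting $0$. All mistakes occur at distinct inputs of context $z$, so there are at most $K$ in any task.

An exceptional task rules out both $c(z)=c^-(z)$ and $c(z)=c^+(z)$. From then on, the lower function exceeds the old value $c^-(z)$ at every $z'\ge z$. Likewise, the upper function is below the old value $c^+(z)$ at every $z'\le z$. So the pair of values $(c^-(z),c^+(z))$ never occurs again at any context. There are at most $4^K$ pairs, which gives $M(T)\le2T+K4^K$.

### D.2 Regret-based schemes

Repeating a sequence does not change its average meta-loss, so it suffices to find one finite sequence. Suppose that every finite realizable sequence has optimal average meta-loss at most $\gamma$. Fix $T$ and $\epsilon>0$ such that $r(T)\le\epsilon T$ and $\gamma+K\epsilon<K/2$.

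Let $Z(z,y)$ be the task $((z,i),y_i)_{i=1}^K$. For a bit string $u$ of length at most $K$, let $U(z,u,\theta)$ be the average of $U_{Z(z,y)}(\theta)$ over all $y$ with prefix $u$.

For $0\le j\le K$, a *word of order $j$* is a non-decreasing sequence $w$ of $L_j=T^{K-j}$ bit strings of length $K-j$. For a tuple $\mathbf z$ of contexts $z_1<\dots<z_{L_j}$, define

$$v(\mathbf z,w)=\inf_\theta\frac1{L_j}\sum_{l=1}^{L_j}U(z_l,w_l,\theta).$$

Call $(\mathbf z,w)$ *good* if $v(\mathbf z,w)\le\gamma+j\epsilon$. There are finitely many words. By the infinite Ramsey theorem, there is an infinite $I\subseteq\mathbb N$ such that, for tuples from $I$, goodness depends only on the word.

We show by induction on $j$ that all words are good on $I$. Words of order $0$ describe realizable sequences, so they are good by assumption.

Assume the claim for order $j$. Let $w$ have order $j+1$ and length $L=L_{j+1}$. Order the bit strings $\nu$ of length less than $T$ so that extensions of $\nu1$ come before $\nu$ and extensions of $\nu0$ come after it. This is an in-order traversal of a binary tree. Order the pairs $(\nu,l)$, $l\le L$, first by $w_l$, then by $\nu$, then by $l$. Assign them increasing contexts $z_{\nu,l}\in I$. For each $\nu$, the tuple $\mathbf z_\nu=(z_{\nu,l})_{l\le L}$ is increasing.

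Draw independent fair bits $\xi_1,\dots,\xi_T$ and let $\nu_t=\xi_1\cdots\xi_{t-1}$. To form task $t$, draw $l$ uniformly, draw $y$ uniformly with prefix $w_l\xi_t$, and set $Z_t=Z(z_{\nu_t,l},y)$. Given the past and $l$, the string $y$ is uniform with prefix $w_l$. Therefore

$$\mathbb E\,U_{Z_t}(\theta_t)\ge\mathbb E\,v(\mathbf z_{\nu_t},w).\tag{10}$$

Now condition on all the bits $\xi_t$. If $\xi_t=0$ and $\xi_{t'}=1$, then $\nu_t$ precedes $\nu_{t'}$, whichever of $t,t'$ is smaller. So the $LT=L_j$ strings $w_l\xi_t$, listed in the order of their contexts $z_{\nu_t,l}$, form a word of order $j$. By the induction hypothesis,

$$\mathbb E\Big[\inf_\theta\sum_tU_{Z_t}(\theta)\ \Big|\ \xi\Big]\le\inf_\theta\frac1L\sum_{t,l}U(z_{\nu_t,l},w_l\xi_t,\theta)\le T(\gamma+j\epsilon).\tag{11}$$

The tasks are drawn independently of the scheme, so (6) holds in expectation over them. Combining (6), (10) and (11), some $\nu$ satisfies $v(\mathbf z_\nu,w)\le\gamma+(j+1)\epsilon$. Hence $w$ is good on $I$, which completes the induction.

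The word of order $K$ consists of one empty string. Its value is the smallest expected meta-loss on a task with $K$ independent uniform labels. Every inner algorithm makes $K/2$ expected mistakes on such a task. So $K/2\le\gamma+K\epsilon$, a contradiction. ∎
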